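# Square-root acceleration of the extended block Kaczmarz algorithm by relaxation alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended block Kaczmarz algorithm with Moore-Penrose pseudoinverses converges to a least squares solution for every matrix and every block decomposition. We determine, up to logarithmic factors, how fast it can be made by varying its relaxation parameters. The numbers $p$ and $q$ of row and column blocks are fixed, the iteration starts from zero, and arithmetic is exact. Let $\kappa$ bound the squared condition number of the matrix. If the parameters may exceed $2$ by any fixed amount, then one parameter sequence reaches relative error $\varepsilon$ on all such problems after $O(\sqrt\kappa\,\ln^3(\kappa/\varepsilon))$ block projections. No assumption on the blocks and no additional vector are needed, and the order $\sqrt\kappa$ cannot be improved. If the parameters stay in $[0,2]$ and $\max\{p,q\}\ge3$, then order $\kappa$ projections are necessary in the worst case, however the blocks are selected. The accelerated sequences require high precision and are not proposed for floating-point use.

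*Key Words:* Inconsistent least squares problem; extended block Kaczmarz algorithm; relaxation parameters; acceleration; Moore-Penrose pseudoinverse.

*Mathematics Subject Classification:* 65F10, 65F20.

## 1 Introduction

Discretized reconstruction problems lead to large, ill-conditioned systems $Ax=b$, with a nonzero real $m\times n$ matrix $A$. Noise usually makes such a system inconsistent, so one looks instead for $x\in\mathbb R^n$ such that

$$\|Ax-b\|=\min\{\|Az-b\|,\ z\in\mathbb R^n\}.\tag{1}$$

We write $A^\dagger$ and $\mathcal R(A)$ for the pseudoinverse and the range of $A$, and $\|\cdot\|$ for the Euclidean and operator norms. The minimal norm solution of (1) and the squared condition number are

$$x_{LS}=A^\dagger b,\qquad \kappa(A)=\|A\|^2\|A^\dagger\|^2.$$

The relative error of $x$ is $\|x-x_{LS}\|/\|x_{LS}\|$.

Block projection methods for (1) go back to [6], and their extended versions to [12]. An extended method corrects the right-hand side by column projections, and applies row projections to the corrected system. Carp, Pomparău and Popa [4] showed that the extended block Kaczmarz and Jacobi algorithms converge without any nonsingularity hypothesis on the blocks. They did not consider the speed of convergence. For the randomized versions [5, 10, 16], the bounds on the number of steps are proportional to a squared, suitably scaled, condition number.

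The order $\sqrt{\kappa(A)}$ is usually obtained by storing more vectors, as in conjugate gradient or momentum acceleration [2, 8]. The Jacobi algorithm also attains it with Chebyshev parameters [14], since the steps of each of its two phases are polynomials in one matrix. Kaczmarz steps do not commute, so this argument does not apply to them. Over-relaxation gives the square root for consistently ordered matrices [15], and in particular for two blocks [7, 11]. To our knowledge, the published square-root results that use relaxation alone all need two blocks or a special matrix structure.

We prove that the extended Kaczmarz algorithm needs neither. For any fixed numbers of blocks, parameters in $[0,2+\delta]$ give the optimal order in exact arithmetic, up to logarithms (Theorem 2). With at least three row blocks or three column blocks, parameters in $[0,2]$ cannot improve on the order $\kappa(A)$ (Theorem 3). The worst-case exponent then drops from $1$ to $1/2$ exactly at the end of the classical relaxation interval (Corollary 1).

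The acceleration comes from the extension. Column steps move the right-hand side in a reversible way, and this lets the row steps accumulate a polynomial in $x$. Two matrices have to be inverted, one for the rows and one for the columns. A product of two polynomials of degree about $\sqrt{\kappa(A)}$ would have about $\kappa(A)$ terms and would gain nothing. We replace it by a short sum of polynomials in one variable.

Several ingredients are borrowed. Computing and then undoing a computation in few registers is the method of [1], and extracting a term by division by a small parameter is used as in [3]. The short sum comes from Feynman's parameter formula and the trapezoidal rule [13]. The lower bound for $[0,2]$ adapts Narayanan's sparse cut argument for distributed averaging [9]. That paper also shows that non-convex updates help on graphs with one sparse cut.

Section 2 describes the relaxed algorithm. Section 3 contains the construction and the lower bounds.

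## 2 Solving the least squares problem with relaxed block projections

Let $p,q\ge2$ and $r=p+q$. We consider decompositions into nonempty blocks

$$A=\begin{bmatrix}A_1\\ \vdots\\ A_p\end{bmatrix},\qquad b=\begin{bmatrix}b_1\\ \vdots\\ b_p\end{bmatrix},\qquad A^T=\begin{bmatrix}B_1\\ \vdots\\ B_q\end{bmatrix}.\tag{2}$$

Every vector of $\mathbb R^m$ is split in the same way as $b$. Put

$$P_i=A_i^\dagger A_i,\qquad \Pi_j=B_j^\dagger B_j,\qquad E=\sum_{i=1}^pP_i,\qquad D=\sum_{j=1}^q\Pi_j.$$

Here $P_i$ and $\Pi_j$ are the orthogonal projectors onto $\mathcal R(A_i^T)$ and $\mathcal R(B_j^T)$. The symmetric matrices $E$ and $D$ have ranges $\mathcal R(A^T)$ and $\mathcal R(A)$, and their inverses are always taken on these ranges. Let $\lambda\in(0,1]$ be such that

$$\text{all nonzero eigenvalues of }E\text{ and }D\text{ lie in }[\lambda,r].\tag{3}$$

The upper bound is automatic. Moreover $E\succeq A^TA/\|A\|^2$ and $D\succeq AA^T/\|A\|^2$. Hence (3) holds with $\lambda=1/\kappa(A)$ for every decomposition (2).

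**Extended Block Kaczmarz Algorithm with Relaxation**

*Initialization:* $x^0=0$ and $y^0=b$.

*Iterative step:* For $k\ge0$, start from $(x,y)=(x^k,y^k)$ and obtain $(x^{k+1},y^{k+1})$ by

$$y\leftarrow y-\alpha_{k,j}\Pi_jy,\qquad j=q,\dots,1,\tag{4}$$

$$x\leftarrow x+\omega_{k,i}A_i^\dagger(b_i-y_i-A_ix),\qquad i=p,\dots,1.\tag{5}$$

**Theorem 1.** *[4, Theorems 1 and 2] If all the parameters equal $1$, then $x^k\to x_{LS}$ for every $A$, $b$ and every decomposition (2).*

We call one update (4) a *column step* and one update (5) a *row step*. A *schedule* of length $N$ is a list of $N$ steps, each specified by its block and its parameter. Its *output* is the final $x$, starting from $(0,b)$. A step with parameter $0$ is skipped, so every schedule of length $N$ can be carried out within $N$ iterations of the algorithm.

## 3 Main results

We begin with two elementary facts.

**Lemma 1.** *(i) Throughout any schedule $b-y\in\mathcal R(A)$. With $z=A^\dagger(b-y)$, a row step with parameter $\omega$ multiplies $x-z$ by $I-\omega P_i$.*

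*(ii) If $H_1,\dots,H_k$ are operators of norm at most $1$, with $k\le r$, and $r|c|\le1$, then*

$$\Big\|\prod_{i=1}^k(I-cH_i)-I+c\sum_{i=1}^kH_i\Big\|\le r^2c^2.\tag{6}$$

*Proof.* (i) Each change of $y$ lies in some $\mathcal R(B_j^T)\subset\mathcal R(A)$. Thus $b-y=Az$ and $A_i^\dagger(b_i-y_i)=P_iz$.

(ii) Expanding the product bounds the left side by $(1+|c|)^r-1-r|c|\le r^2c^2$. □

The *multiplier* of a step is $1$ minus its parameter. Consecutive steps on the same block act as one step whose multiplier is the product of theirs.

A *row sweep* with parameter $\omega$ consists of the steps (5) with this common parameter. A *column sweep* is defined in the same way from (4). They multiply $x-z$ and $y$, respectively, by

$$Q(\omega)=(I-\omega P_1)\cdots(I-\omega P_p),\qquad \Phi(\alpha)=(I-\alpha\Pi_1)\cdots(I-\alpha\Pi_q).$$

For a parameter different from $1$, the *inverse sweep* takes the blocks in the opposite order with reciprocal multipliers. It applies the inverse matrix.

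The next lemma is where the extension is used.

**Lemma 2.** *Let $\sigma,\beta,c_0,\dots,c_d$ be real numbers different from $1$, and put $S=Q(\sigma)$ and $\Phi=\Phi(\beta)$. There is a schedule of length at most $4r(d+1)$, depending only on $p$, $q$ and these numbers, which takes every state $(x,y)=(x,b)$ to $(x+t,b)$, where*

$$t=\sum_{k=0}^dS^k\big(I-Q(c_k)\big)A^\dagger\Phi^k(I-\Phi)b.\tag{7}$$

*Proof.* For $k=0,\dots,d$, perform in this order:

1. the inverse row sweep with parameter $c_k$;
2. the column sweep with parameter $\beta$;
3. the row sweep with parameter $c_k$;
4. the inverse row sweep with parameter $\sigma$.

Round $k$ changes $y$ from $\Phi^kb$ to $\Phi^{k+1}b$. Put $z_k=A^\dagger(b-\Phi^kb)$. By Lemma 1, the first three sweeps send $x$ to

$$z_{k+1}+Q(c_k)\big(z_k+Q(c_k)^{-1}(x-z_k)-z_{k+1}\big)=x+t_k,$$

where $t_k=(I-Q(c_k))(z_{k+1}-z_k)$. The fourth sweep applies the affine map $F_k(x)=z_{k+1}+S^{-1}(x-z_{k+1})$. After the last round the iterate is therefore

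$$(F_d\circ\dots\circ F_0)(x)+\sum_{k=0}^dS^{-(d+1-k)}t_k.$$

Now, for $k=d,\dots,0$, perform the row sweep with parameter $\sigma$ and then the inverse column sweep with parameter $\beta$. This restores $y=b$. It applies to the iterate the map $F_0^{-1}\circ\dots\circ F_d^{-1}$, whose linear part is $S^{d+1}$. The result is $x+\sum_kS^kt_k$. Since $z_{k+1}-z_k=A^\dagger\Phi^k(I-\Phi)b$, this proves (7). The number of steps is $(4p+2q)(d+1)$. □

In (7), the matrices $S$ and $\Phi$ occur with the same exponent. The following lemmas show that a few sums of this special form suffice.

Assume (3). Fix $K\ge\max\{8,r/\lambda\}$ and put $\Lambda=\ln K$. Until the end of the proof of Theorem 2, all constants in $O(\cdot)$ are absolute.

Let $\mathcal V$ be the space of linear maps from $\mathcal R(A)$ to $\mathcal R(A^T)$, both complexified, with the spectral norm. Define commuting operators on $\mathcal V$ by

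$$\mathcal EX=EX,\qquad \mathcal DX=XD.$$

For complex $a,a'$ we have $\exp(a\mathcal E+a'\mathcal D)X=e^{aE}Xe^{a'D}$. Therefore

$$\|\exp(a\mathcal E+a'\mathcal D)\|\le\max_{\mu,\nu\in[\lambda,r]}\exp(\mu\operatorname{Re}a+\nu\operatorname{Re}a').\tag{8}$$

**Lemma 3.** *[13, Theorem 5.1] Let the scalar function $G$ be analytic in the strip $|\operatorname{Im}s|<a$ and tend to zero uniformly there as $|s|\to\infty$. Suppose that the integral of $|G|$ along every horizontal line of the strip is at most $M_0$. Then, for $h>0$,*

$$\Big|h\sum_{l\in\mathbb Z}G(lh)-\int_{\mathbb R}G(s)\,ds\Big|\le\frac{2M_0}{e^{2\pi a/h}-1}.$$

**Lemma 4.** *Let $h=1/\Lambda$ and $J=\lceil9\Lambda^2\rceil$. For integers $|l|\le J$ put*

$$u_l=\frac{e^{lh}}{1+e^{lh}},\qquad v_l=1-u_l,\qquad a_l=2hu_l^2v_l,\qquad \mathcal L_l=u_l\mathcal E+v_l\mathcal D.$$

*Then $\sum_la_l\le6$ and*

$$\Big\|\sum_{|l|\le J}a_l\mathcal L_l^{-3}-\mathcal E^{-2}\mathcal D^{-1}\Big\|=O(K^{-6}).\tag{9}$$

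*Proof.* Put $G(s)=2e^{2s}(e^s\mathcal E+\mathcal D)^{-3}$, so that $hG(lh)=a_l\mathcal L_l^{-3}$. The operators $\mathcal E$ and $\mathcal D$ are simultaneously diagonalizable, and for $\mu,\nu>0$,

$$\int_0^\infty\frac{2\tau\,d\tau}{(\tau\mu+\nu)^3}=\frac1{\mu^2\nu}.$$

Hence $\int_{\mathbb R}G(s)\,ds=\mathcal E^{-2}\mathcal D^{-1}$.

Let $s=s_1+is_2$ with $|s_2|<\pi/2$, and put $a=e^{-is_2/2}$. Then $\operatorname{Re}a\ge1/\sqrt2$ and $\operatorname{Re}(ae^s)\ge e^{s_1}/\sqrt2$. By (8),

$$\|(e^s\mathcal E+\mathcal D)^{-1}\|=\Big\|a\int_0^\infty e^{-\tau a(e^s\mathcal E+\mathcal D)}\,d\tau\Big\|\le\frac{\sqrt2}{\lambda(1+e^{s_1})}.$$

Thus $G$ is analytic in this strip, and $\|G(s)\|\le6K^3e^{-|s_1|}$.

Apply Lemma 3 to $G$ composed with an arbitrary linear functional of norm one. The infinite trapezoidal sum then has error at most $24K^3/(K^{\pi^2}-1)=O(K^{-6})$. The terms with $|l|>J$ contribute at most $12K^3e^{-Jh}\le12K^{-6}$. This proves (9). Finally,

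$$\sum_la_l\le2h\sum_{l\in\mathbb Z}e^{-|l|h}\le2h+4\le6.\qquad\square$$

**Lemma 5.** *Let $M=\lceil20\Lambda\sqrt{r/\lambda}\,\rceil$ and $\gamma=K^{-13}$. There is a real polynomial $f$ of degree $d<3M$, depending only on $r,\lambda,K$, with the following properties.*

*(i) Let $\mathcal L=u\mathcal E+(1-u)\mathcal D$ with $0\le u\le1$, and let $\Delta$ be any operator on $\mathcal V$ with $\|\Delta\|\le K^{-11}$. Then $\|\mathcal L^{-1}\|\le K$ and*

$$\|f(\mathcal L+\Delta)-\mathcal L^{-3}\|=O(K^{-6}).\tag{10}$$

*(ii) The coefficients in $f\big((1-\xi)/\gamma\big)=\sum_{k=0}^df_k\xi^k$ satisfy $|f_k|\le(6/\gamma)^{3M}$.*

*Proof.* With $T_M$ the Chebyshev polynomial of degree $M$, define

$$\chi(\zeta)=\frac{r+\lambda-2\zeta}{r-\lambda},\qquad \psi(\zeta)=\frac{T_M(\chi(\zeta))}{T_M(\chi(0))},\qquad f(\zeta)=\Big(\frac{1-\psi(\zeta)}{\zeta}\Big)^3.$$

Since $\psi(0)=1$, the function $f$ is a polynomial of degree $3M-3$.

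(i) Let $\zeta$ have distance $\rho>0$ from $[\lambda,r]$. By convexity there is $a$ with $|a|=1$ and $\operatorname{Re}(a(\zeta-\mu))\ge\rho$ for all $\mu\in[\lambda,r]$. From (8),

$$\|(\zeta-\mathcal L)^{-1}\|=\Big\|a\int_0^\infty e^{-\tau a(\zeta-\mathcal L)}\,d\tau\Big\|\le\frac1\rho.\tag{11}$$

In particular $\|\mathcal L^{-1}\|\le1/\lambda\le K$.

Let $\Gamma$ be the ellipse $|\zeta-\lambda|+|\zeta-r|=r$. It has length at most $\pi r$ and lies in the half-plane $\operatorname{Re}\zeta\ge\lambda/2$. By the triangle inequality, points on or outside $\Gamma$ have distance at least $\lambda/2$ from $[\lambda,r]$. Since $\|\Delta\|\le\lambda/4$, inequality (11) and a Neumann series give $\|(\zeta-\mathcal L-\Delta)^{-1}\|\le4/\lambda$ at all such points. In particular, $\Gamma$ encloses the spectrum of $\mathcal L+\Delta$.

Write $\chi(0)=\cosh\theta_0$ and $\chi(\lambda/2)=\cosh\theta_1$, with $\theta_0>\theta_1>0$. Then

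$$\theta_0-\theta_1\ge\frac{\cosh\theta_0-\cosh\theta_1}{\sinh\theta_0}=\frac12\sqrt{\lambda/r}.$$

The curve $\chi(\Gamma)$ consists of the points $\cosh(\theta_1+i\varphi)$ with $\varphi$ real. On $\Gamma$ we therefore have

$$|\psi(\zeta)|\le2e^{-M(\theta_0-\theta_1)}\le2K^{-10},\qquad |f(\zeta)-\zeta^{-3}|=O(\lambda^{-3}K^{-10}).$$

By Cauchy's formula and the resolvent identity,

$$f(\mathcal L+\Delta)-\mathcal L^{-3}=\frac1{2\pi i}\oint_\Gamma(\zeta-\mathcal L-\Delta)^{-1}\Big[f(\zeta)-\zeta^{-3}+\zeta^{-3}\Delta(\zeta-\mathcal L)^{-1}\Big]d\zeta.$$

The norm of this integral is $O(r\lambda^{-4}K^{-10}+r\lambda^{-5}K^{-11})=O(K^{-6})$.

(ii) For $|\zeta|=2/\gamma$ we have $|\chi(\zeta)|\le2/\gamma$, because $r\ge4$ and $\lambda\le1$. The Chebyshev recurrence gives $|T_M(w)|\le(2|w|+1)^M$, and $T_M(\chi(0))\ge1$. Thus $|\psi|\le(5/\gamma)^M$ and $|f|\le(6/\gamma)^{3M}$ on this circle, and hence inside it. Cauchy's estimate on $|\xi|=1$ completes the proof. □

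We can now prove the acceleration theorem.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $p,q\ge2$, $\lambda,\delta\in(0,1]$ and $\varepsilon\in(0,1/2]$. There is a schedule depending only on these five numbers, with all parameters in $[0,2+\delta]$ and of length*

$$N\le\frac{C\,(p+q)^{5/2}}{\delta\s\sqrt\lambda}\,\ln^3\frac{p+q}{\lambda\varepsilon},\tag{12}$$

*whose output, in exact arithmetic, satisfies*

$$\|x-x_{LS}\|\le\varepsilon\,\|A^\dagger\|\,\|Ax_{LS}\|\tag{13}$$

*for every matrix $A$ of any size and rank, every $b$, and every decomposition (2) satisfying (3).*

In particular, if $\kappa(A)\le\kappa$, we may take $\lambda=1/\kappa$ and replace $\varepsilon$ by $\varepsilon/\sqrt\kappa$. This gives relative error at most $\varepsilon$ for every decomposition.

*Proof.* Put $\hat b=Ax_{LS}$, the projection of $b$ onto $\mathcal R(A)$. If $\hat b=0$, no step changes the state $(0,b)$, and (13) holds. Otherwise we rescale $A$ and $b$ so that $\|A^\dagger\|=\|\hat b\|=1$. We keep the notation of Lemmas 4 and 5 and choose $K$ below. Put

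$$H=(6/\gamma)^{3M+1},\qquad \eta=H^{-3}.$$

*(a) A small translation in the direction $E^{-1}x_{LS}$.* For each $|l|\le J$, use Lemma 2 with

$$\sigma=\gamma u_l,\qquad \beta=\gamma v_l,\qquad c_k=\frac{\eta\,a_lf_k}{\gamma v_l},\quad 0\le k\le d.\tag{14}$$

Call the resulting translation $t^{(l)}$. Since $a_l/v_l\le2h<1$, Lemma 5(ii) gives $|c_k|\le\eta H$.

Consider the operator $\mathcal MX=SX\Phi$ on $\mathcal V$. It is a product of $r$ factors of the form $I-\gamma H_i$, where $\|H_i\|\le1$ and $\sum_iH_i=\mathcal L_l$. By (6),

$$\frac{I-\mathcal M}{\gamma}=\mathcal L_l+\Delta_l,\qquad \|\Delta_l\|\le r^2\gamma\le K^{-11}.$$

Hence $\sum_kf_k\mathcal M^k=f(\mathcal L_l+\Delta_l)$. Estimate (6) also gives

$$(I-\Phi)b=(I-\Phi)\hat b=\gamma v_l(D\hat b+e_l),\qquad e_l\in\mathcal R(A),\quad\|e_l\|\le K^{-11},$$

and

$$\|I-Q(c_k)-c_kE\|\le r^2\eta^2H^2=\eta r^2/H.$$

Let $X_0\in\mathcal V$ be the restriction of $EA^\dagger$. We insert these relations and (14) into (7), and use $\|S\|,\|\Phi\|\le1$. This yields

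$$\eta^{-1}t^{(l)}=a_l\big[f(\mathcal L_l+\Delta_l)X_0\big](D\hat b+e_l)+O(Mr^2/H).\tag{15}$$

Let $\mathcal W$ be the concatenation of these $2J+1$ schedules. It takes every state $(x,b)$ to $(x+\eta w,b)$, where $w=\eta^{-1}\sum_lt^{(l)}$ does not depend on $x$.

We now sum (15) over $l$, using $\|X_0\|\le K$, $\|D\hat b\|\le K$ and $\sum_la_l\le6$.

- The remainders total $O(K^{-4})$, because $J,M=O(K^2)$ and $H\ge K^{39}$.
- The vectors $e_l$ contribute $O(K^3\cdot K\cdot K^{-11})$, by Lemma 5(i).
- Replacing $\sum_la_lf(\mathcal L_l+\Delta_l)$ by $\mathcal E^{-2}\mathcal D^{-1}$ costs $O(K^{-6}\cdot K^2)$, by (9) and (10).

Consequently

$$w=E^{-2}(EA^\dagger)D^{-1}D\hat b+O(K^{-4})=E^{-1}x_{LS}+O(K^{-4}).\tag{16}$$

*(b) Amplification.* For $i=1,\dots,p$, perform a row step on block $i$ with multiplier $\eta$, then $\mathcal W$, and then a row step on block $i$ with multiplier $1/\eta$. Both row steps take place at $y=b$, where $z=0$. Round $i$ therefore sends $x$ to

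$$(I-P_i+\eta^{-1}P_i)\big[(I-P_i+\eta P_i)x+\eta w\big]=x+P_iw+\eta(I-P_i)w.$$

Starting from $x=0$, and using (16) and $\|w\|=O(K)$, we arrive at

$$x=Ew+\eta(pI-E)w=x_{LS}+O(K^{-3}).$$

Let $C_0\ge1$ be the absolute constant in this estimate. The choice $K=C_0r/(\lambda\varepsilon)$ gives (13).

*(c) Length and range of the parameters.* So far we have used

$$O(p\cdot J\cdot rM)=O(r^{5/2}\lambda^{-1/2}\Lambda^3)$$

steps. All multipliers lie in $[1/2,2]$, except for $p$ equal to $\eta$ and $p$ equal to $1/\eta$.

A multiplier in $(0,1]$ already corresponds to a parameter in $[0,1)$. We replace each step with multiplier $a>1$ by $2k$ steps on the same block with multiplier $-a^{1/(2k)}$, where $k=\lceil\delta^{-1}\ln a\rceil$. The combined effect is unchanged. The new parameter satisfies

$$2<1+a^{1/(2k)}\le1+e^{\delta/2}\le2+\delta.$$

A multiplier in $(1,2]$ thus costs $O(1/\delta)$ steps. Each multiplier $1/\eta$ costs $O(M\Lambda/\delta)$ steps, since $\ln(1/\eta)=O(M\Lambda)$. Summing gives (12). None of the choices depended on $A$ or $b$. □

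The next theorem shows that both the square root and the condition $\delta>0$ are needed. The schedule may be chosen after the problem, so adaptive, greedy and random rules are included.

**Theorem 3.** *Let $p,q\ge2$ and $\kappa\ge100(p+q)^2$. In each of the following cases there is a problem (1) with $\kappa(A)\le\kappa$, and a decomposition (2), on which all the indicated schedules leave a relative error greater than $1/2$:*

*(i) schedules of length $N\le\sqrt\kappa/8$ with arbitrary real parameters;*

*(ii) provided $\max\{p,q\}\ge3$, schedules of length $N\le\kappa/10^4$ with parameters in $[0,2]$.*

*Proof.* We use trees made of two halves with $n_0$ vertices each, joined by a middle edge. Let $Z$ be the incidence matrix. It has one row for each edge, with entries $1$ and $-1$ at the endpoints. Let $g$ equal $1$ on the left half and $-1$ on the right half. Let $\mathbf 1_L$ be the indicator of the left half, and $e_0$ the unit vector of the middle edge. With a suitable orientation,

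$$Z\mathbf 1_L=e_0,\qquad Z^\dagger e_0=g/2.\tag{17}$$

Rows and columns are ordered so that the blocks described below are consecutive.

(i) Take a path with $n_0=\lfloor\sqrt\kappa/2\rfloor\ge5r$, and put $A=Z$ and $b=e_0$. The nonzero eigenvalues of $Z^TZ$ are $4\sin^2(\pi k/(4n_0))$ for $1\le k<2n_0$. Hence $\kappa(A)\le4n_0^2\le\kappa$.

By refining the odd-even splittings, divide the edges into $p$ matchings and the vertices into $q$ sets of pairwise nonadjacent vertices. The rows or columns of one block then have disjoint supports, so a step acts on each of them separately. By induction, after $N$ steps $x$ is supported on the $2(N+1)$ central vertices, and $y$ on the edges between them. Since $x_{LS}=g/2$ and $N\le n_0/2$, the squared relative error is at least $1-(N+1)/n_0>1/4$.

(ii) Take two complete binary trees joined at their roots, with $n_0$ the largest number of the form $2^k-1$ such that $72n_0\le\kappa$. Then $n_0>\kappa/216>2r$ and $N<n_0/40$.

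We first bound $\kappa(Z)$. All degrees are at most $3$, so $\|Z\|^2\le6$. A right inverse $Y$ of $Z$ has, as the column of an edge, the signed indicator of the vertices that this edge separates from the left root. Give level $0$ to the middle edge, and level $j\ge1$ to the $2^{j+1}$ edges leading to depth $j$. The columns of $Y$ of level $j$ have disjoint supports of size at most $2^{-j}n_0$. Thus

$$\|Z^\dagger\|\le\|Y\|\le\sum_{j\ge0}\sqrt{2^{-j}n_0}\le\sqrt{12n_0},\qquad \kappa(Z)\le72n_0\le\kappa.$$

The edges can be divided into three matchings, and hence into any number of matchings between $3$ and $r$. A step on a matching with parameter $\omega\in[0,2]$ has a doubly stochastic linear part, since on each matched pair it equals

$$\begin{bmatrix}1-\omega/2&\omega/2\\ \omega/2&1-\omega/2\end{bmatrix}.$$

We divide the vertices into the required number of blocks by taking single leaves of the right tree, together with one block containing all the other vertices. By (17), $e_0$ lies in the span of the columns of $Z$ in the large block. It is orthogonal to the remaining columns. Therefore

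$$\text{the projector of each vertex block maps }e_0\text{ to }e_0\text{ or to }0.\tag{18}$$

*Case $p\ge3$.* Take $A=Z$ and $b=e_0$, with matchings as row blocks. By (18), we always have $y=\theta e_0$ with $|\theta|\le1$. A row step multiplies $x$ by a doubly stochastic matrix and adds $\frac\omega2A_i^T(b_i-y_i)$, whose $\ell^1$ norm is at most $4$. Hence $\|x\|_1\le4N$. Since $\langle x_{LS},g\rangle=\|x_{LS}\|\,\|g\|=n_0$,

$$\frac{\|x-x_{LS}\|}{\|x_{LS}\|}\ge\frac{\langle x_{LS}-x,g\rangle}{n_0}\ge1-\frac{4N}{n_0}>\frac12.$$

*Case $q\ge3$.* Take $A=Z^T$ and $b=g$, with matchings as column blocks. The system is consistent and $x_{LS}=Y^Tg$. Thus

$$\langle x_{LS},e_0\rangle=n_0,\qquad \|x_{LS}\|^2\le n_0^2\Big(1+\sum_{j\ge1}2^{j+1}4^{-j}\Big)=3n_0^2.$$

The column steps are doubly stochastic, so $\|y\|_\infty\le1$ throughout. By (17), $\langle z,e_0\rangle=\langle b-y,\mathbf 1_L\rangle$. A column step changes this number only through the middle edge, and hence by at most $2$. By (18) and Lemma 1, a row step does not increase $|\langle x-z,e_0\rangle|$. Both $|\langle z,e_0\rangle|$ and $|\langle x-z,e_0\rangle|$ are therefore at most $2N$. It follows that

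$$\frac{\|x-x_{LS}\|}{\|x_{LS}\|}\ge\frac{n_0-4N}{\sqrt3\,n_0}>\frac{0.9}{\sqrt3}>\frac12.\qquad\square$$

Fix $p,q$ and $\Omega>0$. Let $N_\Omega(\kappa)$ be the least length of a schedule with parameters in $[0,\Omega]$ that achieves $\|x-x_{LS}\|\le\frac12\|x_{LS}\|$ for all $A$ with $\kappa(A)\le\kappa$, all $b$ and all decompositions (2).

**Corollary 1.** *If $\max\{p,q\}\ge3$, then, in exact arithmetic,*

$$\lim_{\kappa\to\infty}\frac{\ln N_\Omega(\kappa)}{\ln\kappa}=\begin{cases}1,&0<\Omega\le2,\\[2pt] 1/2,&\Omega>2.\end{cases}$$

*Proof.* After Theorems 2 and 3, only the upper bound for $\Omega\le2$ remains. It follows from the classical contraction estimate, which we recall.

Put $\omega=\min\{\Omega,1\}$ and $\lambda=1/\kappa$. Apply the factors of $Q(\omega)$ to a vector $v\in\mathcal R(A^T)$. Let $d_i$ be the norm of the $P_i$ component of the current vector just before block $i$ is used. Then

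$$\|v\|^2-\|Q(\omega)v\|^2\ge\omega\sum_id_i^2,\qquad \|P_iv\|\le\sum_ld_l.$$

The second inequality and (3) give $\lambda\|v\|^2\le p^2\sum_id_i^2$. Hence

$$\|Q(\omega)v\|^2\le(1-\omega\lambda/r^2)\|v\|^2.$$

The same estimate holds for $\Phi(\omega)$ on $\mathcal R(A)$. So $O(\kappa\ln\kappa)$ column sweeps give $\|z-x_{LS}\|\le\|x_{LS}\|/4$. After them, $O(\kappa)$ row sweeps give $\|x-z\|\le\|x_{LS}\|/4$. □

Theorem 2 has several limitations. It controls only the final iterate, and its dependence on $p$, $q$, $\delta$ and the logarithm is not claimed to be optimal. The schedule stores information at the scale $\eta$, where $\ln(1/\eta)$ is of order $\sqrt{r/\lambda}\,\Lambda^2$, so it is unsuitable for fixed precision. We do not settle whether the square-root order is attainable by a numerically stable schedule, or by the non-extended Kaczmarz algorithm with an arbitrary number of unrestricted blocks.
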